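# Dilations from Two-by-Two Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Obradović and Ziegler (2024) characterize when a binary classifier, evaluated against a reference classifier, is a *dilation*. This paper gives a short proof of their characterization that uses no auxiliary lemma, no case analysis and no topology. It rests on one identity: a cell of a two-by-two table with given margins ranges over an interval whose length is the smallest margin. I also prove directly that their test for dilation controls size uniformly, without empirical process theory or general results on subvector inference. Both theorems are obtained at full strength.

**Keywords:** Dilation, Fréchet bounds, imperfect reference test, moment inequalities.
**JEL Classification:** C12, C14, D83.

## 1 Introduction

A classifier is a dilation if each of its results replaces a single prior probability with a larger set of probabilities containing it. The main identification theorem of Obradović and Ziegler (2024, Theorem 1), henceforth OZ, says that this happens exactly when two conditions hold. The reference must be imperfect, and the data must allow the classifier's sensitivity and specificity to sum to one.

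The work in that theorem lies in showing that an imperfect reference always leaves more than one point in the identified set. OZ suppose that the lower and upper bounds on sensitivity agree, and examine seven cases. They combine the outcome with a proposition about connected identified sets.

In this paper, I subtract one bound from the other. For each result of the reference, the classifier and the true state form a two-by-two table with known margins. The gap between the bounds is proportional to the smallest margin of the first table plus the smallest margin of the second. Only two margins can vanish, namely the probabilities of the reference's two errors. The theorem then follows from Bayes' rule.

The same four-cell structure simplifies their inference result (OZ, Theorem 2). The original proof uses ten lemmas to verify the hypotheses of Bugni et al. (2017, Theorem 4.1). However, the test depends on the sample only through four frequencies, and on the resampling only through four normal variables. Its validity therefore reduces to two limit inequalities for sequences of real numbers.

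Subsection 1.1 discusses earlier work. Section 2 states the characterization, and Section 3 the size result. Section 4 allows the reference's performance to be uncertain. The appendix contains the proofs.

### 1.1 Related Literature

Dilation was formalized by Seidenfeld and Wasserman (1993), who linked it to stochastic independence; see also Pedersen and Wheeler (2014). The three theorems below are due to OZ and keep their numbering. The identified set comes from Obradović (2024), who points out that it is built from Fréchet–Hoeffding bounds. The formula for the length of a Fréchet interval is classical. Its integer version is familiar from Fisher's exact test, where the number of admissible tables exceeds the smallest margin by one.

The closest later work is Obradović and Ziegler (2026). Their Proposition 2 shows, without connectedness, that dilation amounts to the identified set having one point on the antidiagonal and one off it. They also observe that only one point of the antidiagonal can belong to the identified set, and they drop path-connectedness from the extension to uncertain references. The first paragraph of my proof of Theorem 1 rederives these two facts, which should be credited to them. Neither fact decides when the identified set is a singleton, and that is the step shortened here. I have not been able to consult the proof appendix of that paper, so my line-by-line comparison is with OZ.

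For inference, Obradović and Ziegler (2026) move to a different, finite-sample test. Loh (2026) proves uniform validity of the penalized component of OZ's test in far more general models, under a minorant condition and with a small constant added to the critical value. My argument borrows two ideas from Andrews and Soares (2010) and Bugni et al. (2017). One is to work along subsequences on which the scaled slack in each inequality converges. The other is that understating this slack can only raise the critical value. None of their theorems is used.

## 2 Identifying a Dilation

### 2.1 Performance Against an Imperfect Reference

Let $t,r,y\in\{0,1\}$ be the index test, the reference test and the unobserved true state. Write $\theta_j:=P(t=j\mid y=j)$ and $s_j:=P(r=j\mid y=j)$, with $\theta=(\theta_0,\theta_1)$ and $s=(s_0,s_1)$. Only the distribution of $(t,r)$ is observed. The assumptions are those of OZ.

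**Assumption 1.** *(Informative Reference) The vector $s\in[0,1]^2$ is known, and $s_0+s_1>1$.*

**Assumption 2.** *(Interior Prevalence) $1-s_0<P(r=1)<s_1$.*

**Assumption 3.** *(Full Support) All four values of $(t,r)$ have positive probability.*

Set
$$p:=P(t=1),\qquad q:=\frac{P(r=1)+s_0-1}{s_0+s_1-1},$$
so that $q$ is the implied probability of $y=1$. The assumptions give $p,q\in(0,1)$ and $s_0,s_1>0$. Let $a_{jk}:=P(t=j,r=k)$, and let $b_{jk}$ be the implied probability of $(y=j,r=k)$:
$$b_{00}=s_0(1-q),\quad b_{10}=(1-s_1)q,\quad b_{01}=(1-s_0)(1-q),\quad b_{11}=s_1q.$$
For fixed $k$, these numbers are the margins of the table of $(t,y)$ on the event $r=k$. In particular,
$$a_{0k}+a_{1k}=b_{0k}+b_{1k}=P(r=k).\tag{1}$$
In this notation, the identified set defined by Equations 3–5 of OZ is
$$\Theta_P(s)=\big\{\theta\in[0,1]^2:\ L\le q\theta_1\le U,\ \ q\theta_1+(1-q)(1-\theta_0)=p\big\},\tag{2}$$
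where
$$L:=\sum_{k=0}^1\max\{0,\,a_{1k}-b_{0k}\},\qquad U:=\sum_{k=0}^1\min\{a_{1k},\,b_{1k}\}.$$

### 2.2 Post-Test Probabilities and the Characterization

Bayes' rule updates a pre-test probability $\pi\in(0,1)$ to
$$v_1(\theta;\pi)=\frac{\theta_1\pi}{\theta_1\pi+(1-\theta_0)(1-\pi)}\quad\text{or}\quad v_0(\theta;\pi)=\frac{(1-\theta_1)\pi}{(1-\theta_1)\pi+\theta_0(1-\pi)},$$
according as $t=1$ or $t=0$. Neither denominator vanishes on $\Theta_P(s)$, because (2) would then force $p\in\{0,1\}$.

**Definition 1** (OZ, after Seidenfeld and Wasserman, 1993)**.** *For an identified set $\Theta$, the test $t$ is a* dilation *if $\{\pi\}\subsetneq\{v_j(\theta;\pi):\theta\in\Theta\}$ for all $\pi\in(0,1)$ and $j\in\{0,1\}$.*

Let $\Theta_0:=\{\theta\in[0,1]^2:\theta_0+\theta_1=1\}$ be the antidiagonal.

**Theorem 1.** *Under Assumptions 1, 2 and 3, $t$ is a dilation for $\Theta_P(s)$ if and only if $s\ne(1,1)$ and $\Theta_P(s)\cap\Theta_0\neq\emptyset$.*

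The proof, in Appendix B, turns on the identity
$$U-L=\sum_{k=0}^1\min\{a_{0k},a_{1k},b_{0k},b_{1k}\}.\tag{3}$$

**Remark 1.** *Identity (3) does not need Assumption 3. In general, $\theta$ is point identified exactly when each result of the reference determines either $t$ or $y$. Assumption 3 excludes the first possibility.*

### 2.3 Numerical Examples

The three examples of OZ have $s=(0.9,0.9)$, $a_{00}=a_{11}=x$ and $a_{01}=a_{10}=0.5-x$, with $x\in\{0.25,0.3,0.4\}$. Here $p=q=0.5$, and the smallest margin of each table is $0.05$. By (3), sensitivity ranges over an interval of length $0.2$ in every example. The intervals are $[0.4,0.6]$, $[0.5,0.7]$ and $[0.7,0.9]$. The line in (2) crosses the antidiagonal at $\theta_1=0.5$, so only the first two tests are dilations.

## 3 Inference

### 3.1 Sampling Assumptions

Let $\mathcal P$ be a class of distributions of $W=(t,r)$.

**Assumption 3'.** *(Uniform Full Support) For some $\varepsilon>0$, every $P\in\mathcal P$ gives probability at least $\varepsilon$ to each value of $W$.*

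**Assumption 4.** *(Independent Draws) The observations $W_1,\dots,W_n$ are i.i.d. with law $P$.*

### 3.2 The Test and Its Size

The null hypothesis is $\Theta_P(s)\cap\Theta_0\ne\emptyset$. The test evaluates the moment function of OZ (Equation 9) only at points $\theta=(1-u,u)$ with $u\in[0,1]$. With $Y:=(r-1+s_0)/(s_0+s_1-1)$, that function becomes
$$m(W,u)=\begin{pmatrix}(u-s_1)Y+(1-t)r\\ (u-1+s_1)Y+(1-t)(1-r)\\ (u-1)Y+1-t\\ -uY+t\\ (s_1-u)Y+t(1-r)\\ (1-s_1-u)Y+tr\\ t-u\end{pmatrix}.\tag{4}$$
Let $\bar m_n(u)$ and $\hat\sigma_n(u)$ be the vectors of sample means and standard deviations, both with divisor $n$. Vectors are divided and compared coordinatewise. Define
$$S(x):=\sum_{j=1}^6\min\{0,x_j\}^2+x_7^2,\qquad Q_n(u):=S\!\left(\frac{\sqrt n\,\bar m_n(u)}{\hat\sigma_n(u)}\right),\qquad T_n:=\min_{u\in[0,1]}Q_n(u).$$
The test rejects when $T_n$ exceeds the minimum resampling critical value $\hat c_n^{1-\alpha}$, defined in Appendix A. No coordinate of (4) is constant in $W$, so $\hat\sigma_n(u)>0$ once all four cells have been observed. On other samples the test may be defined arbitrarily.

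**Theorem 2.** *Suppose Assumptions 1, 3' and 4 hold, and every $P\in\mathcal P$ satisfies Assumption 2. For every $\alpha\in(0,1)$,*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P:\ \Theta_P(s)\cap\Theta_0\ne\emptyset}P\big[T_n>\hat c_n^{1-\alpha}\big]\le\alpha.$$

**Remark 2.** *OZ also require $\alpha<1/2$ and a uniform version of Assumption 2, and their proof relies on adding a small positive constant to the critical value. None of these is needed here.*

**Remark 3.** *OZ print $Q_n$ without the factor $\sqrt n$ used by Bugni et al. (2017). Removing it lowers $T_n$ and leaves the minimizers of $Q_n$ unchanged, and hence also the critical value as OZ define it. Theorem 2 therefore covers the printed version too.*

## 4 Extension to an Uncertain Reference

Suppose $s$ is only known to lie in a nonempty set $\mathcal S\subseteq[0,1]^2$. The identified set is then $\Theta_P(\mathcal S):=\bigcup_{s\in\mathcal S}\Theta_P(s)$. The proof of Theorem 1 carries over. As in Obradović and Ziegler (2026), $\mathcal S$ need not be path-connected.

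**Theorem 3.** *Suppose Assumption 3 holds and every $s\in\mathcal S$ satisfies the inequalities in Assumptions 1 and 2. Then $t$ is a dilation for $\Theta_P(\mathcal S)$ if and only if $\mathcal S\ne\{(1,1)\}$ and $\Theta_P(\mathcal S)\cap\Theta_0\ne\emptyset$.*

## A Details about the Critical Value

Let $\zeta_1,\dots,\zeta_n$ be i.i.d. standard normal and independent of the data, and let $\kappa_n:=\sqrt{\ln n}$. Put
$$\nu_n(u):=\frac1{\sqrt n}\sum_{i=1}^n\zeta_i\,\frac{m(W_i,u)-\bar m_n(u)}{\hat\sigma_n(u)},\qquad \ell_n(u):=\frac{\sqrt n\,\bar m_n(u)}{\kappa_n\,\hat\sigma_n(u)}.$$
Set $\varphi_{n,j}(u):=\infty$ if $j\le6$ and $\ell_{n,j}(u)>1$, and $\varphi_{n,j}(u):=0$ otherwise. For a fixed tolerance $\tau\ge0$, define
$$T_n^{DR}:=\inf_{u:\,Q_n(u)\le T_n+\tau}S\big(\nu_n(u)+\varphi_n(u)\big),\qquad T_n^{PR}:=\inf_{u\in[0,1]}S\big(\nu_n(u)+\ell_n(u)\big).$$
Then $\hat c_n^{1-\alpha}$ is the $(1-\alpha)$-quantile of $T_n^{MR}:=\min\{T_n^{DR},T_n^{PR}\}$ given the data. OZ take $\tau=0$ in their definition and $\tau=10^{-4}$ in their computations. The proof allows any $\tau\ge0$.

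## B Proofs for Section 2

**Theorem 1.** *Under Assumptions 1, 2 and 3, $t$ is a dilation for $\Theta_P(s)$ if and only if $s\ne(1,1)$ and $\Theta_P(s)\cap\Theta_0\neq\emptyset$.*

*Proof.* For either $j$ and any $\pi\in(0,1)$, clearing the denominator shows that $v_j(\theta;\pi)=\pi$ if and only if $\theta\in\Theta_0$. So $t$ is a dilation exactly when $\Theta_P(s)$ has a point on $\Theta_0$ and a point off it. On $\Theta_0$ the equation in (2) reads $\theta_1=p$, which allows only the point $(1-p,p)$. Hence $t$ is a dilation exactly when $\Theta_P(s)$ meets $\Theta_0$ and has more than one point.

Termwise comparison gives $L\ge\max\{0,p-(1-q)\}$ and $U\le\min\{p,q\}$. The restriction $\theta\in[0,1]^2$ in (2) thus follows from the other two. So $\Theta_P(s)$ has more than one point exactly when $U>L$.

A minimum minus a maximum is the least of the pairwise differences. By (1),
$$\min\{a_{1k},b_{1k}\}-\max\{0,a_{1k}-b_{0k}\}=\min\{a_{1k},\,b_{1k},\,b_{0k},\,a_{0k}\},$$
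and summing over $k$ gives (3). All entries in (3) are positive, except that $b_{10}=(1-s_1)q$ and $b_{01}=(1-s_0)(1-q)$ may be zero. One of these appears in each summand. Therefore $U>L$ exactly when $s\ne(1,1)$. □

## C Proofs for Section 3

### C.1 Proof of Theorem 2

Besides Fatou's lemma, the proof uses two textbook results (van der Vaart, 2000, Chapter 2).

- *Lindeberg's central limit theorem.* For a uniformly bounded, row-wise i.i.d. array of random vectors whose covariance matrices converge, the centered row sums divided by $\sqrt n$ converge in law to the centered normal with the limiting covariance.
- *Skorokhod's representation.* Random vectors that converge in law have copies on one probability space that converge almost surely.

The function $S$ is continuous on $(-\infty,\infty]^6\times\mathbb R$ and nonincreasing in its first six arguments. Both properties are used without further mention.

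**Step 1: Reduction to convergent sequences.** Under the null, (2) gives $L\le pq\le U$. Since $\mathbb E_PY=q$, equations (1) and (4) show that the first three coordinates of $\mathbb E_Pm(W,p)$ are $pq$ minus, respectively,
$$a_{11}-b_{01},\qquad a_{10}-b_{00},\qquad (a_{11}-b_{01})+(a_{10}-b_{00}).$$
Each of these is at most $L$. The next three coordinates are obtained by subtracting $pq$ from
$$a_{10}+a_{11},\qquad a_{10}+b_{11},\qquad b_{10}+a_{11}.$$
Each of these is at least $U$. The last coordinate is zero. Hence $\mathbb E_Pm(W,p)\in[0,\infty)^6\times\{0\}$.

Choose sample sizes $n$ and null distributions $P_n$ along which the rejection probability tends to the limit superior in the theorem. Let $p_n:=P_n(t=1)$. After passing to a subsequence,
$$P_n\to P,\qquad A_n:=\sqrt n\,\mathbb E_{P_n}m(W,p_n)\to A\in[0,\infty]^6\times\{0\}.$$
From now on $P$ denotes this limit. It has full support, so $p=\lim p_n\in(0,1)$. Multiplying a coordinate of $m$ by a positive constant does not change the test. We may therefore assume that each $m_j(W,p)$ has variance one under $P$. Let $\Sigma$ be the covariance matrix of $m(W,p)$ under $P$.

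Let $\hat P_n$ be the vector of the four sample frequencies, and count samples with an empty cell as rejections. On all other samples, grouping the multipliers $\zeta_i$ by cell gives
$$\nu_n(u)=\sum_{w\in\{0,1\}^2}\xi_w\sqrt{\hat P_n(w)}\;\frac{m(w,u)-\bar m_n(u)}{\hat\sigma_n(u)},\tag{5}$$
where $\xi\sim N(0,I_4)$ given the data. So the decision of the test depends only on $n$ and $\hat P_n$, and one vector $\xi$ can be used to compute the critical value for every $n$.

By the two results quoted above, we may assume that $\sqrt n(\hat P_n-P_n)$ converges almost surely to its normal limit. Fix a realization on which it does. Then $\hat P_n\to P$, and eventually no cell is empty. Because $m$ is affine in $u$,
$$\sqrt n\,\bar m_n(u)=A_n+Z_n+\sqrt n\,(u-p_n)\,\beta_n.\tag{6}$$
Here $Z_n:=\sum_w\sqrt n\big(\hat P_n(w)-P_n(w)\big)m(w,p_n)$ converges to a limit $Z$ whose law is $N(0,\Sigma)$. The slope $\beta_n$ of $\bar m_n$ converges to a nonrandom vector $\beta$. In the last coordinate, $\beta_{n,7}=\beta_7\ne0$, and $\hat\sigma_{n,7}$ does not depend on $u$.

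The Cauchy–Schwarz inequality in (5) gives $|\nu_{n,j}(u)|\le\|\xi\|$. Moreover, whenever $u_n\to p$,
$$\hat\sigma_n(u_n)\to(1,\dots,1),\qquad \nu_n(u_n)\to Z^*:=\sum_w\xi_w\sqrt{P(w)}\,\big(m(w,p)-\mathbb E_Pm(W,p)\big).$$
The vector $Z^*$ also has law $N(0,\Sigma)$. Finally, define
$$F(z):=\min_{h\in\mathbb R}S(z+A+h\beta).$$
The minimum is finite, and it is attained because $\beta_7\neq0$.

**Step 2: $\limsup T_n\le F(Z)$.** For any $h$, the point $u_n=p_n+h/\sqrt n$ eventually lies in $[0,1]$. By (6), $T_n\le Q_n(u_n)\to S(Z+A+h\beta)$.

**Step 3: $\liminf T_n^{MR}\ge F(Z^*)$ for every $\xi$.** For $T_n^{DR}$, take any points $u_n$ with $Q_n(u_n)\le T_n+\tau$. By Step 2, $Q_n(u_n)$ is bounded. The last coordinate of (6) then shows that $\sqrt n(u_n-p_n)$ is bounded. Hence $u_n\to p$, and $\ell_{n,j}(u_n)\to0$ for each $j$ with $A_j<\infty$. It follows that eventually $\varphi_n(u_n)\le A$, and so
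$$S\big(\nu_n(u_n)+\varphi_n(u_n)\big)\ge S\big(\nu_n(u_n)+A\big)\to S(Z^*+A)\ge F(Z^*).$$

For $T_n^{PR}$, we may suppose that its limit inferior is finite. Take a subsequence and points $u_n$ along which $S(\nu_n(u_n)+\ell_n(u_n))$ tends to that value. Since $\nu_n$ is bounded, so is $\ell_{n,7}(u_n)$. By (6), $h_n:=\sqrt n(u_n-p_n)/\kappa_n$ is then bounded. Hence $u_n\to p$, and $h_n\to h$ along a further subsequence. Eventually $A_n/\kappa_n\le A_n$, with equality in the last coordinate. Thus
$$S\big(\nu_n(u_n)+\ell_n(u_n)\big)\ge S\!\left(\nu_n(u_n)+\frac{A_n+Z_n/\kappa_n+h_n\beta_n}{\hat\sigma_n(u_n)}\right)\to S(Z^*+A+h\beta)\ge F(Z^*).$$

**Step 4: Comparing quantiles.** Let $c\ge0$ be the $(1-\alpha)$-quantile of the common law of $F(Z)$ and $F(Z^*)$. For $c'<c$, Step 3 and Fatou's lemma in $\xi$ give
$$\liminf\,\Pr\nolimits_\xi\big[T_n^{MR}>c'\big]\ge\Pr\big[F(Z^*)>c'\big]>\alpha.$$
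Therefore $\liminf\hat c_n^{1-\alpha}\ge c$. By Step 2, the test eventually accepts if $F(Z)<c$.

Step 5 shows that the same holds almost surely on the event $F(Z)=c$. Granting this, Fatou's lemma applied to the data gives
$$\limsup\,\Pr[\text{reject at }n]\le\Pr[\text{reject infinitely often}]\le\Pr[F(Z)>c]\le\alpha,$$
which is the theorem. If a positive constant is added to the critical value, as in OZ, eventual acceptance when $F(Z)=c$ is immediate and Step 5 can be skipped.

**Step 5: Ties.** Suppose $c>0$. For $\lambda\in(0,1)$ we have $A\ge\lambda A$, so
$$S(\lambda z+A+\lambda h\beta)\le\lambda^2S(z+A+h\beta).$$
Hence $F(\lambda z)\le\lambda^2F(z)$. As $Z^*$ is linear in $\xi$, each ray from the origin contains at most one $\xi$ with $F(Z^*)=c$. Integrating in polar coordinates gives $\Pr[F(Z)=c]=0$.

Suppose $c=0$, and put $h:=-Z_7/\beta_7$. Then $F(Z)=0$ means that
$$Z_j+A_j+h\beta_j\ge0\qquad(j=1,\dots,6).\tag{7}$$
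The normal variable $Z_j+h\beta_j$ has the same variance as $m_j(W,p)-(\beta_j/\beta_7)\,m_7(W,p)$ under $P$. This variance is positive, because $P$ has full support, $m_7(\cdot,p)$ is a function of $t$ alone, and $m_j(\cdot,p)$ is not. Indeed, $m_1,m_2,m_5,m_6$ contain the product $tr$, while $m_3,m_4$ have a nonzero coefficient on $Y$ since $0<p<1$.

So, almost surely on the event $F(Z)=0$, all inequalities in (7) are strict. Let $u_n$ be the sample mean of $t$. Then $\bar m_{n,7}(u_n)=0$, and (6) gives $\sqrt n(u_n-p_n)\to h$. By (6) again, the other six coordinates of $\bar m_n(u_n)$ are eventually positive. Thus eventually $T_n=0\le\hat c_n^{1-\alpha}$, and the test accepts. □

## D Proofs for Section 4

**Theorem 3.** *Suppose Assumption 3 holds and every $s\in\mathcal S$ satisfies the inequalities in Assumptions 1 and 2. Then $t$ is a dilation for $\Theta_P(\mathcal S)$ if and only if $\mathcal S\ne\{(1,1)\}$ and $\Theta_P(\mathcal S)\cap\Theta_0\ne\emptyset$.*

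*Proof.* The point $(1-p,p)$ does not depend on $s$, so the first paragraph of the proof of Theorem 1 applies to $\Theta_P(\mathcal S)$. Thus $t$ is a dilation exactly when this set meets $\Theta_0$ and has more than one point. By the rest of that proof, it has more than one point if some $s\in\mathcal S$ differs from $(1,1)$, and it does not if $\mathcal S=\{(1,1)\}$. □
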